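# Sampling Isotonic Regression Posteriors in all $\ell_p$-norms at Interior Point Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$ Isotonic Regression of observations $y$ on a directed acyclic graph is the mode of the density proportional to $\exp(-\|x-y\|_{w,p}^p)$ on order-preserving vectors. We sample this density in expected time $\widetilde O(m\sqrt n)$ on any graph with $n$ vertices and $m$ edges. No warm start is needed, and the dependence on $p$, the weights and the error is polylogarithmic. This is a case of a general theorem about log-concave distributions on the potentials or flows of a network. That theorem also counts linear extensions approximately in time $\widetilde O(mn/\epsilon^2)$, and samples flow polytopes in time $m^{3/2+o(1)}$.

## 1 Introduction

Let $G=(V,E)$ be a connected directed acyclic graph (DAG) with $n$ vertices and $m$ edges, and let
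$$\mathcal I_G=\{x\in\mathbb R^V: x_u\le x_v\text{ for all }(u,v)\in E\}.$$
For observations $y$ and positive weights $w$, Isotonic Regression minimizes $\|x-y\|_{w,p}^p=\sum_v w_v^p|x_v-y_v|^p$ over $\mathcal I_G$. Kyng, Rao and Sachdeva [1] solved this problem in time $\widetilde O(m^{1.5})$, using an interior point method whose linear systems reduce to graph Laplacians. Almost-linear time has since been achieved [2].

The minimizer is only the mode of the distribution
$$\pi(dx)\ \propto\ \exp\big(-\|x-y\|_{w,p}^p\big)\,\mathbf 1[x\in\mathcal I_G]\,dx. \tag{1}$$
This is the posterior under a flat prior on $\mathcal I_G$ and independent noise, which is Laplace for $p=1$ and Gaussian for $p=2$. Error bars and posterior means require samples from (1), and model comparison requires its normalizing constant. We show that graph structure speeds up these tasks, as it did optimization.

### 1.1 Our Results

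We count operations on real numbers, including powers, exponentials, logarithms and uniform random draws. We do not analyze bit complexity. A *$\delta$-sample* is a random point whose law is within total variation distance $\delta$ of the target. An *$\epsilon$-estimate* is correct within a factor $1\pm\epsilon$ with probability at least $3/4$. Running times are in expectation.

**$\ell_p$-norms.** Let $W$ be the largest of the numbers $w_v^{p}$ and $w_v^{-p}$.

**Theorem 1.1.** *For every DAG, every $p\in[1,\infty)$ and every $y\in[0,1]^V$, a $\delta$-sample from (1) can be computed in time $m\sqrt n\cdot\mathrm{polylog}(npW/\delta)$. An $\epsilon$-estimate of the normalizing constant can be computed in time $mn\epsilon^{-2}\cdot\mathrm{polylog}(npW/\epsilon)$.*

Scaling up the weights concentrates (1) on near-minimizers, so the theorem contains the optimization problem. Up to logarithms, its bound is at most that of [1], and equals the interior point bound of Lee and Sidford for flows [3].

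**Linear extensions.**

**Theorem 1.2.** *For the partial order defined by $G$, a $\delta$-sample of a uniform linear extension can be computed in time $m\sqrt n\cdot\mathrm{polylog}(n/\delta)$. An $\epsilon$-estimate of the number of linear extensions can be computed in time $mn\epsilon^{-2}\cdot\mathrm{polylog}(n/\epsilon)$.*

**Flows.** The dual of Isotonic Regression is a flow problem, and the method applies on that side too.

**Theorem 1.3.** *Consider the polytope of flows with given demands in a connected network with $m$ edges and capacities at most $R$. Suppose we are given a feasible flow with slack at least $1/R$ in every inequality. A $\delta$-sample from the uniform distribution can be computed in time $m^{3/2+o(1)}\mathrm{polylog}(R/\delta)$, and an $\epsilon$-estimate of the volume in time $m^{2+o(1)}\epsilon^{-2}\mathrm{polylog}(R/\epsilon)$.*

For example, a random $n\times n$ doubly stochastic matrix takes time $n^{3+o(1)}$. All three results follow from Theorem 2.2.

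### 1.2 Detailed Comparison to Previous Results

To our knowledge, no subquadratic bound was known for any of these sampling problems on general sparse graphs.

| Sampling problem | Previous bound | This paper |
|---|---|---|
| Posterior (1) | $n^2$ or more Dikin steps [4, 5] | $m\sqrt n$ |
| Linear extension | $n^2$ [6] | $m\sqrt n$ |
| Flow polytope | $m$ iterations of cost $m^{\omega}$ [7] | $m^{3/2+o(1)}$ |

*Table 1. Logarithmic factors are omitted, and $\omega$ is the matrix multiplication exponent.*

**General samplers.** Kook and Vempala [4] combine barrier annealing with the Dikin walk to sample constrained log-concave distributions. For the uniform distribution on a polytope with $m$ facets, Gu, Shi, Tian and Yang [7] need $\widetilde O(m)$ iterations. These bounds would remain at least quadratic even if each iteration took linear time.

**Linear extensions.** The $O(n^3\log n)$ bound of Bubley and Dyer [8] was recently improved to $O(n^2\log n)$ by Wang [6], whose algorithm is combinatorial and runs on a word RAM. Theorem 1.2 has a smaller operation count when $m\le n^{3/2-\Omega(1)}$. For denser graphs, Wang's bound is better. For counting, Banks et al. [9] give $\widetilde O(n^5/\epsilon^2)$. Faster samplers improve this, but even $n$ calls to a quadratic-time sampler cost $n^3$. Our bound on sparse graphs is $\widetilde O(n^2/\epsilon^2)$.

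### 1.3 Overview of the Techniques and Contribution

**Annealing.** As in [1], we pass to a linear objective $c$ and a self-concordant barrier $B$. We follow the densities $e^{-\langle c,z\rangle-\lambda B(z)}$ as $\lambda$ decreases, with a schedule of the kind used in [4, 10, 11]. Halving $\lambda$ takes about $\sqrt{\lambda m}$ steps. In the Hessian norm at the mean, the potential is essentially $\lambda$-strongly convex. A process with momentum can therefore hope to complete a step in time $\lambda^{-1/2}$, for a total time of $\sqrt m$.

**Bounces.** We use a local bouncy particle process [12, 13], with the randomized partial reflections of Monmarché, Rousset and Zitt [14]. Known convergence rates for bouncy samplers deteriorate with the dimension [15]. We prove a rate of order $\sqrt\lambda$, up to logarithms. The reason is that the friction caused by bounces off a barrier is dominated by the barrier's own Hessian. The proof uses the modified $L^2$ method [16] with the shifted corrector of Fan, Li and Lu [17].

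**Sparse bases.** The process needs only a one-sided approximation of the Hessian, so a spanning tree can replace the graph. As in the Laplacian solver of Kelner et al. [18], we pay for the total stretch of the tree. We construct coordinates in which each bounce touches few variables, and one unit of time costs $\widetilde O(\sqrt{mn})$. On dense graphs this is less than the number of edges.

**Independence.** The coordinates must be learned from samples. We keep two groups of particles and move each in coordinates computed from the other, a device borrowed from ensemble samplers [19].

### 1.4 Further Applications

Theorem 2.2 allows interval constraints on the differences $x_v-x_u$, given an interior point. It thus covers Lipschitz isotonic posteriors, and the $\ell_\infty$ model with uniform noise, in time $\widetilde O(m\sqrt n)$. With one auxiliary variable per edge it covers penalties $|x_v-x_u|^p$ in time $\widetilde O(m^{1.5})$. These include total variation and $p$-Laplacian priors.

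**Organization.** Section 2 states the general theorem and proves it from four ingredients. Section 3 gives the reductions. Appendices A and B prove the ingredients. We have not implemented the algorithm or optimized its logarithmic factors.

## 2 Algorithms for Network Distributions

Throughout, $d$ and $\nu\ge1$ are constants, and $C$ denotes large constants depending only on them.

**Definition 2.1.** A *network instance* is a connected, loopless, directed multigraph with $m$ edges, together with the following data.

1. Each edge has a block of variables $z_e=(s_e,t_e)\in\mathbb R\times\mathbb R^{d_e-1}$, with $d_e\le d$. We call the variables $t_e$ *private*.
2. Each edge has an open convex set $D_e\subset\mathbb R^{d_e}$ with a smooth self-concordant barrier $B_e$ of parameter at most $\nu$. Its value, gradient and Hessian take constant time to evaluate.
3. A point $z^0$, an objective $c$ and a number $R\ge2$ are given, with $|c|\le R$. Each $D_e$ contains the open ball of radius $1/R$ about $z_e^0$, and lies in the ball of radius $R$ about $z_e^0$.

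In a *potential* instance, $\mathcal S$ is the space of vectors $z$ with $s_{(u,v)}=x_v-x_u$ for some $x$, and $N=\dim\mathcal S$. In a *flow* instance, $\mathcal S$ is the space of vectors for which $s$ is a circulation, and $N=\sum_e d_e$. The domain is
$$K=\{z\in z^0+\mathcal S: z_e\in D_e\text{ for all }e\}.$$

In both cases $\dim\mathcal S\le N\le dm$. Fix a spanning tree. The *free coordinates* are the private variables, together with the $s_e$ on tree edges in a potential instance, or on non-tree edges in a flow instance. They parametrize $\mathcal S$, and every other coordinate is a signed sum of them.Normalize $B_e(z^0_e)=0$, and put
$$B(z)=\sum_eB_e(z_e),\qquad \pi_{c,\lambda}\propto e^{-\langle c,z\rangle-\lambda B(z)}\mathbf 1_K,\qquad L=C\log(mR/\delta).$$
From now on, $\widetilde O$ hides powers of $L$. For flow instances it also hides a factor $m^{o(1)}$.

**Theorem 2.2.** *For every network instance, a $\delta$-sample from $\pi_{c,0}$ can be computed in time $\widetilde O(m\sqrt N)$. An $\epsilon$-estimate of $\int_Ke^{-\langle c,z\rangle}dz$, in free coordinates, can be computed in time $\widetilde O(mN/\epsilon^2)$, with $\epsilon$ replacing $\delta$ in the logarithms.*

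The first ingredient is a choice of coordinates. For a linear map $T$ into $\mathcal S$, let $T_e$ be its rows in block $e$. Write $\|h\|_H^2=h^\top Hh$.

**Lemma 2.3 (Sparse basis).** *Let $H_e$ be positive definite $d_e\times d_e$ matrices with eigenvalues between $e^{-O(L)}$ and $e^{O(L)}$. In time $\widetilde O(m)$, with probability $1-e^{-L}$, we can compute a linear bijection $T:\mathbb R^{\dim\mathcal S}\to\mathcal S$ such that:*

- *(T1) $|q|^2\le\sum_e\|T_eq\|_{H_e}^2$ for all $q$.*
- *(T2) Each $T_e$ has $\widetilde O(1)$ nonzero columns.*
- *(T3) If $\sigma_e$ is the sum of the $H_e$-norms of the columns of $T_e$, then $\sum_e\sigma_e=\widetilde O(\sqrt{mN})$.*

For $u\in D_e$, let $\|\cdot\|_u$ be the norm given by $\nabla^2B_e(u)$. If a distribution has mean $z^*$, we call $\bar z\in K$ a *center* for it when $\|\bar z_e-z^*_e\|_{z^*_e}\le1/2$ for all $e$. The routine Move, described in Section A.4, takes a center and an input point, and uses Lemma 2.3.

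**Theorem 2.4 (One step).** *Let $\pi=\pi_{c,\lambda}$ with $|c|\le R$ and $1/(mL)\le\lambda\le N/m$, and fix a center for $\pi$. Run Move on an input drawn from a measure $\rho\le3\pi$ of total mass $|\rho|\le1$. After discarding runs of total mass at most $e^{-L/3}$, the output law is within $e^{-L/3}$ of $|\rho|\pi$, and the integral of the running time is $\widetilde O(\sqrt{mN/\lambda})$.*

**Lemma 2.5 (Starting point).** *We can add private variables, increasing $d,\nu,N,L$ by constant factors, so that the following hold.*

1. *Forgetting the new variables recovers the original target within distance $O(\delta)$. The integral is multiplied by a known number, up to a factor $1\pm O(\delta)$.*
2. *Let $\lambda_0=N/m$. For a known $c'$ with $|c'|\le R$, an $O(\delta)$-sample from $\pi_{c',\lambda_0}$ takes time $O(m)$, and its normalizing constant is known within $1\pm O(\delta)$.*

The *schedule* consists of three stages.

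1. $\pi_{\beta c',\lambda_0}$, with $\beta$ decreasing from $1$ to $e^{-L}$.
2. $\pi_{\beta c,\lambda_0}$, with $\beta$ increasing from $e^{-L}$ to $1$.
3. $\pi_{c,\lambda}$, with $\lambda$ decreasing from $\lambda_0$ to $1/(mL)$.

A step changes $\beta$ by the fraction $1/(4L\sqrt N)$, or $\lambda$ by the fraction $1/(4L\sqrt{1+\lambda m})$. The last step of a stage may be shorter. There are $\widetilde O(\sqrt N)$ steps in all.

**Lemma 2.6 (Neighbors).** *Let $\pi',\pi$ be adjacent in the schedule, in either order. Then $\chi^2(\pi'\|\pi)=O(L^{-2})$, and $\pi'\le3\pi$ outside a set of $\pi'$-mass $e^{-L}$. With probability $1-e^{-L}$, the average of $g=\lceil CL\rceil$ independent samples from either one of them is a center for $\pi$.*

> **Algorithm 1: NetworkSample**
> 1. Draw two groups of $g$ independent particles from the first distribution in the schedule.
> 2. For each later distribution $\pi$ in the schedule:
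>    - apply Move for $\pi$ to each particle of group 1, using the average of group 2 as the center;
>    - apply Move for $\pi$ to each particle of group 2, using the new average of group 1 as the center.
> 3. Accept each particle $z$ having $B(z)\le2\nu mL$ with probability $\exp(B(z)/(mL)-2\nu)$.
> 4. Return the first accepted particle. If there is none, or if an operation is undefined, return $z^0$.

**Proof of Theorem 2.2.** *Sampling.* It suffices to achieve error $O(L\delta)$, since we may replace $\delta$ by $(\delta/mR)^C$. Apply Lemma 2.5.

Suppose the particles are independent with law $\pi'$, and the next distribution is $\pi$. Condition on group 2. By Lemma 2.6 its average is a center, except with probability $e^{-L}$. Theorem 2.4 then puts group 1 within $e^{-\Omega(L)}$ of $\pi^{\otimes g}$. This law does not depend on group 2, so the groups are again independent up to that error. The same argument applies when group 2 moves.

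We can therefore couple the algorithm to an ideal run whose particles are exactly independent, with the right law, after every step. The coupling fails with probability $O(L\delta)$.

In the ideal run, an accepted particle has law $\pi_{c,0}$ conditioned on $B\le2\nu mL$. By Lemma A.2(a), this condition has probability at least $1-e^{-L}$ under both $\pi_{c,0}$ and the last distribution in the schedule. Since $B\ge-mL$ by Lemma A.1(a), each particle is accepted with probability $\Omega(1)$. The output therefore has error $O(L\delta)$.

On runs where the coupling succeeds, stages 1 and 2 take $\widetilde O(\sqrt N)$ steps of expected cost $\widetilde O(m)$. Each halving of $\lambda$ in stage 3 costs
$$\widetilde O\Big(\sqrt{1+\lambda m}\,\sqrt{mN/\lambda}\Big)=\widetilde O(m\sqrt N),$$
because $\lambda\ge1/(mL)$. Let $T_0=\widetilde O(m\sqrt N)$ bound the total. To control the other runs, halt after $T_0/\delta$ operations. This adds error at most $\delta$, and makes the expected time $O(LT_0)$.

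*Integration.* Take $\delta=(\epsilon/mR)^C$. Let $f_1,\dots,f_J$ be the unnormalized densities in the schedule, and let $f_{J+1}=e^{-\langle c,z\rangle}\mathbf 1[B\le2\nu mL]$. Up to factors $1\pm O(\delta)$, we know $\int f_1$ and want $\int f_{J+1}$.

At step $j$, record the value $Y_j$ of $f_{j+1}/f_j$ at the first particle. In the ideal run, $\mathbb EY_j=\int f_{j+1}/\int f_j$, and $Y_j$ has relative variance $O(1)$. For $j<J$, round $Y_j$ to a power of $1+\epsilon/(10J)$. The two $\chi^2$ bounds give $Y_j/\mathbb EY_j\in[\delta,1/\delta]$ with probability $1-O(\delta)$. On that event the record takes one of $Q=O(JL/\epsilon)$ values.

Apply Theorem 2.4 separately to the restriction of the particle's law to each of these values. Up to error $O(\delta+Qe^{-L/3})$, the moved particle is independent of the record. By induction, the $J$ records of a run can be coupled with independent ones, with failure probability as small a power of $\epsilon/m$ as we wish.

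Average each record over $CJ/\epsilon^2$ independent runs, and multiply the averages. Chebyshev's inequality shows that this gives an $\epsilon$-estimate. As $J=\widetilde O(\sqrt N)$, the time is $\widetilde O(mN/\epsilon^2)$. ∎

## 3 Algorithms for $\ell_p$-norms, Linear Extensions and Flows

Number the vertices of $G$ in topological order and set $x^0_{v_i}=i/(n+1)$. Add a root $o$ with $x_o=0$, and an edge $(o,v)$ for every $v$.

**Proof of Theorem 1.1.** Distribution (1) is the $x$-marginal of the density proportional to $e^{-U}$, where $U=\sum_vw_v^pt_v$, on the set
$$\{x\in\mathcal I_G,\ t_v>|x_v-y_v|^p\text{ for all }v\}.$$
The two normalizing constants differ by the factor $\prod_vw_v^p$. Take $t_v^0=3$, so that $U(z^0)\le3nW$.

Integrating $U((z+z^0)/2)\le(U(z)+U(z^0))/2$ in the exponent gives $\mathbb Ee^{(U-U(z^0))/2}\le2^{2n}$. We therefore lose only mass $\delta$ by requiring $t_v<R_0$, for some $R_0=\mathrm{poly}(nW/\delta)$ with $R_0\ge4$.

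Give the edge $(o,v)$ the domain $\{|s-y_v|^p<t<R_0\}$. Use the $\ell_p$ barrier from [1, Appendix A.2], with one added term:
$$-\log\big(t^{2/p}-(s-y_v)^2\big)-2\log t-\log(R_0-t).$$
Its parameter is at most $5$. Give each edge of $G$ the interval $(0,2R_0+2)$ with its logarithmic barrier. The upper limit is redundant. This is a potential instance with $m+n$ edges, $N=2n$ and $R=\mathrm{poly}(npW/\delta)$, so Theorem 2.2 applies. ∎

**Proof of Theorem 1.2.** Use $c=0$, the domain $(0,1)$ on every edge, and no private variables. Then $K$ is the interior of the order polytope. It splits into one simplex of volume $1/n!$ for each linear extension [20]. Sorting the coordinates of a sample gives the extension, and the volume gives the count. ∎

**Proof of Theorem 1.3.** Take a flow instance with $c=0$. Let $z^0$ be the given flow, and let $D_e$ be the capacity interval. ∎

## References

[1] R. Kyng, A. Rao, S. Sachdeva. Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. NIPS 2015; arXiv:1507.00710.

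[2] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[3] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS 2014.

[4] Y. Kook, S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. COLT 2024.

[5] Y. Kook. Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943.

[6] H. Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.

[7] A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

[8] R. Bubley, M. Dyer. Faster random generation of linear extensions. *Discrete Math.*, 1999.

[9] J. Banks, S. Garrabrant, M. Huber, A. Perizzolo. Using TPA to count linear extensions. arXiv:1010.4981.

[10] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 2018.

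[11] Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. STOC 2018.

[12] E. Peters, G. de With. Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E*, 2012.

[13] A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. *JASA*, 2018.

[14] P. Monmarché, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. *Stoch. PDE: Anal. Comput.*, 2023.

[15] J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 2022.

[16] J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. AMS*, 2015.

[17] Z. Fan, B. Li, J. Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. arXiv:2604.10068.

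[18] J. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. STOC 2013.

[19] J. Goodman, J. Weare. Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.*, 2010.

[20] R. Stanley. Two poset polytopes. *Discrete Comput. Geom.*, 1986.

[21] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

[22] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] M. Ghomi. The problem of optimal smoothing for convex functions. *Proc. AMS*, 2002.

[25] M. Elkin, Y. Emek, D. Spielman, S.-H. Teng. Lower-stretch spanning trees. *SIAM J. Comput.*, 2008.

[26] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

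[27] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *JACM*, 1995.

[28] M. Thorup, U. Zwick. Approximate distance oracles. *JACM*, 2005.

## A Definitions and Proofs for the Sampler

### A.1 Barrier Estimates

We use these standard properties of a barrier $B_e$ with parameter $\nu$ [21, Sections 2.2–2.3]. Here $u\in D_e$.

- **(S1)** If $\|h\|_u<1$, then $u+h\in D_e$, and the norms at $u$ and $u+h$ agree within a factor $(1-\|h\|_u)^{-1}$.
- **(S2)** $\nabla B_e\nabla B_e^\top\preceq\nu\nabla^2B_e$.
- **(S3)** $B_e(au+(1-a)u')\le B_e(u)+\nu\log(1/a)$ for $u'\in\overline{D_e}$ and $0<a\le1$.
- **(S4)** If $u\pm h\in\overline{D_e}$, then $\|h\|_u\le4\nu+1$.

Let $\mathrm{dist}(u)$ be the Euclidean distance from $u$ to $\partial D_e$.

**Lemma A.1.** *For $u,u'\in D_e$:*

- *(a) $B_e(u)\ge\log(1/\mathrm{dist}(u))-O(\log R)\ge-O(\log R)$.*
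- *(b) $R^{-2}I\preceq\nabla^2B_e(u)\preceq C\,\mathrm{dist}(u)^{-2}I$.*
- *(c) $\|h\|_u\le C(1+\|u'-u\|_u)\|h\|_{u'}$ for all $h$.*

**Proof.** (a) We can write $z_e^0=au+(1-a)u''$ with $a=1/(1+R^2)$ and $u''\in\overline{D_e}$. So (S3) gives $B_e\ge-O(\log R)$.

Next write $u=y+a_0(z_e^0-y)$ with $y\in\partial D_e$ and $a_0\in(0,1]$. Then $a_0\le R\,\mathrm{dist}(u)$. By (S1), the function $a\mapsto B_e(y+a(z_e^0-y))+\log a$ is convex on $(0,1]$. It vanishes at $1$ and is at least $-O(\log R)$ on $[1/2,1]$. By convexity it is at least $-O(\log R)$ throughout. Evaluate it at $a_0$.

(b) The lower bound follows from (S1), and the upper bound from (S4).

(c) Let $r=\|u'-u\|_u>0$ and $\|h\|_{u'}=1$. By (S1), $\overline{D_e}$ contains $u'\pm h$ and $u+(u-u')/r$. It therefore contains $u\pm h/(1+r)$. Apply (S4). ∎

**Lemma A.2.** *Let $z\sim\pi_{c,\lambda}$ have mean $z^*$, where $|c|\le R$ and $0\le\lambda\le d$.*

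- *(a) With probability $1-e^{-L}$, every $B_e(z_e)$ is at most $2\nu L$. Also $\mathrm{dist}(z_e^*)\ge e^{-3L}$.*
- *(b) $\Pr[\|z_e-z_e^*\|_{z_e^*}>a]\le2e^{-a/C}$.*
- *(c) The probability that $z_e$ is within distance $a$ of $\partial D_e$, in the norm at $z_e^*$, is at most $da$.*

**Proof.** Let $Z$ have a log-concave density $f$ with $k$-dimensional support $D$. For $u\in D$ and $a\in(0,1)$, a change of variables gives
$$\Pr[Z\in(1-a)D+au]\ \ge\ (1-a)^k\,\mathbb E\big(f(u)/f(Z)\big)^a. \tag{2}$$

(a) Apply (2) on $K$ with $u=z^0$ and $a=e^{-2L}$. By Lemma A.1(a), $\log(f(z^0)/f(Z))\ge-\mathrm{poly}(mR)$, so the right side is at least $1-e^{-L}$. On the contracted body, (S3) gives $B_e\le2\nu L$, and $\mathrm{dist}(z_e)\ge a/R$. The bound on the mean follows because $\mathrm{dist}$ is concave.

(b) A centered log-concave real variable $X$ of variance one has exponential tails by Borell's lemma, so $\mathbb EX^+\ge1/C$. Comparing support functions, $\overline{D_e}$ contains the covariance ellipsoid of $z_e$, scaled by $1/C$ about $z_e^*$. Then (S4) gives $\mathbb E\|z_e-z_e^*\|_{z_e^*}^2=O(1)$. Borell's lemma gives the tail bound.

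(c) Apply (2) to the marginal of $z_e$, with $u=z_e^*$. The expectation is at least $1$, by Jensen's inequality and the concavity of $\log f$. By (S1), every point of $(1-a)D_e+az_e^*$ is at distance at least $a$ from the boundary. ∎

### A.2 Starting Point and Schedule

**Proof of Lemma 2.5.** For each free coordinate put $r_i=z_i-z_i^0$, so that $|r_i|\le R$. Add to its block a variable $\tau_i$ with $|r_i|<\tau_i<R_1$, where $R_1=10NR/\delta$. Add the three corresponding logarithmic barriers, and set $\tau_i^0=R_1/2$. Integrating out $\tau$ multiplies the density by $\prod_i(R_1-|r_i|)$. This is a known constant up to a factor $1\pm\delta$, which proves part 1.

The slacks $a_i^\pm=\tau_i\pm r_i$ are affine coordinates for the new instance. For the objective $\beta_0\sum_i(a_i^++a_i^-)$, the density is a known multiple of
$$G(a)\prod_{i,\pm}(a_i^\pm)^{\lambda_0}e^{-\beta_0a_i^\pm}.$$
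Here $G$ collects the remaining barriers and constraints, and is scaled so that $G(0)=1$. It is log-concave. For some $P=\mathrm{poly}(mR/\delta)$, the gradient of $\log G$ is bounded by $P$ on $|a|\le1/P$. Hence $|G(a)-1|\le e^{P|a|}-1$ everywhere.

For a large enough $\beta_0=\mathrm{poly}(mR/\delta)$, independent Gamma variables $a_i^\pm$ of shape $1+\lambda_0$ and rate $\beta_0$ satisfy $\mathbb E|G-1|\le\delta$. This proves part 2, after enlarging $R$ polynomially. ∎

**Proof of Lemma 2.6.** By (S2), $\nabla B\nabla B^\top\preceq\nu m\nabla^2B$. The Brascamp–Lieb inequality then gives $\mathrm{Var}\,B\le\nu m/\lambda$.

A log-concave density $e^{-U}$ in dimension at most $N$ has $\mathrm{Var}\,U\le N$ [22]. So in stages 1 and 2, the linear part of the potential has variance at most $2N+2\nu\lambda_0m=O(N)$.

Let $\theta$ be the parameter being varied, and let $\psi(\theta)$ be the logarithm of the normalizing constant. We have shown that $\psi''(\beta)=O(N/\beta^2)$ and $\psi''(\lambda)=O(m/\lambda)$. For a step $\Delta$ and $2\le k\le L$, Taylor's theorem gives
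$$\log\mathbb E_\pi(\pi'/\pi)^k=\psi(\theta+k\Delta)-k\psi(\theta+\Delta)+(k-1)\psi(\theta)=O(k^2/L^2).$$
The same bound holds between stages 1 and 2, where the density ratio is $1\pm e^{-L/2}$. Taking $k=2$ gives the $\chi^2$ bound. Taking $k=L$ gives $\pi'[\pi'>3\pi]=O(3^{-L})$.

By Cauchy–Schwarz and Lemma A.2(b), the two means differ by $O(1/L)$ in each local norm. By Bernstein's inequality, with probability $1-e^{-L}$ a sample average is within $1/4$ of its own mean in every block. The last claim follows from (S1). ∎

### A.3 Convergence of the Bouncing Process

In the rest of this appendix, $q$ denotes position and $v$ velocity.

Let $U$ be smooth on a Euclidean space, with bounded Hessian satisfying $\nabla^2U\succeq\kappa I$ for some $\kappa>0$. Let $a_e(q)\ge0$ be finitely many smooth, compactly supported functions. Let $n_e(q)$ be smooth vector fields such that
$$|n_e|^2\le\tfrac12,\qquad \sum_ea_en_en_e^\top\preceq\nu\nabla^2U. \tag{3}$$
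Put $\Phi=\nabla U-\sum_ea_en_e$. For a standard Gaussian $\zeta$, put
$$\omega_e=n_e\cdot v+\sqrt{1-|n_e|^2}\,\zeta,$$
and write $\omega_e^\pm\ge0$ for its positive and negative parts. The process has three kinds of motion.

- **Drift:** $\dot q=v$ and $\dot v=-\Phi(q)$.
- **Refreshes:** at rate $\gamma=\sqrt\kappa$, replace $v$ by a standard Gaussian vector.
- **Bounces:** with intensity $a_e\omega_e^+\,dt\,\mathcal N(d\zeta)$, replace $v$ by $v-2\omega_en_e$.

Let $\mu\propto e^{-U(q)-|v|^2/2}$, and let $P_t$ be the transition semigroup.

**Theorem A.3.** *The measure $\mu$ is invariant. Put $\epsilon_0=\min(\sqrt\kappa/10,\,1/(8\nu))$. Then every $f\in L^2(\mu)$ with mean zero satisfies $\|P_tf\|\le2e^{-\epsilon_0t/5}\|f\|$.*

**Proof.** Expectations are over $\mu$ and $\zeta$. Let $\Pi$ average over $v$, and write $f^\perp=f-\Pi f$ and $f'_e=f(q,v-2\omega_en_e)$.

For fixed $q$ and $e$, let $\alpha=|n_e|$ and $\beta=\sqrt{1-\alpha^2}\ge\alpha$. Let $\xi$ be the component of $v$ along $n_e$, or along any unit vector if $n_e=0$. Then $\omega=\alpha\xi+\beta\zeta$ and $\tilde\omega=\beta\xi-\alpha\zeta$ are independent standard Gaussians. A bounce is the measure-preserving reflection $\omega\mapsto-\omega$, with $\tilde\omega$ held fixed.

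The generator and its formal adjoint are therefore
$$\mathcal Lf=v\cdot\nabla_qf-\Phi\cdot\nabla_vf+\sum_ea_e\mathbb E_\zeta[\omega_e^+(f_e'-f)]-\gamma f^\perp,$$
$$\mathcal L^*f=-v\cdot\nabla_qf+\Phi\cdot\nabla_vf+\sum_ea_e\mathbb E_\zeta[\omega_e^-(f_e'-f)]-\gamma f^\perp.$$
The second formula uses integration by parts and $v\cdot(\nabla U-\Phi)=\sum_ea_e\mathbb E_\zeta\omega_e$. Averaging the two formulas gives, for $f\in C_c^\infty$,
$$\langle\mathcal Lf,f\rangle=-\gamma\|f^\perp\|^2-\mathcal D/4,\qquad \mathcal D=\sum_e\mathbb E\,a_e|\omega_e|(f_e'-f)^2. \tag{4}$$

*Step 1: $C_c^\infty$ is a core, and $\mu$ is invariant.* Consider the drift, killed at the total jump rate $\Lambda=\gamma+\sum_ea_e\mathbb E_\zeta\omega_e^+$. Its semigroup preserves $C_c^\infty$, because $\Lambda$ is smooth and $\Phi$ is smooth and Lipschitz. It contracts $L^2(\mu)$, because $\sum_ea_en_e\cdot v\le2\Lambda$. So $C_c^\infty$ is a core for its generator.

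The rest of $\mathcal L$ is $\gamma\Pi f+\sum_ea_e\mathbb E_\zeta[\omega_e^+f_e']$, and this operator is bounded. To see this, fix all variables except $\xi$, and write $f=e^{\xi^2/4}\hat f$ and $h=e^{\xi^2/4}\hat h$. Then
$$|\mathbb E\,\omega^+f'h|\le\frac1{2\pi}\iint\omega^+e^{-\beta^2\omega^2/2}\,\big|\hat f(\beta\tilde\omega-\alpha\omega)\,\hat h(\beta\tilde\omega+\alpha\omega)\big|\,d\tilde\omega\,d\omega\le2\|f\|\|h\|,$$
by Cauchy–Schwarz in $\tilde\omega$.

By bounded perturbation, $\mathcal L$ generates a semigroup with the same core. Its perturbation series expands $P_t$ by the number of jumps. By (4), it is a contraction semigroup. Approximating $1$ by smooth cutoffs gives $\mathcal L1=0$. Thus $P_t1=1$, which excludes explosion. A Hilbert space contraction has the same fixed vectors as its adjoint, so $\mu$ is invariant.

*Step 2: the corrector.* Let $\mathcal A=-\Delta+\nabla U\cdot\nabla$. We use the following standard facts [23]. The operator $\mathcal A$ is essentially self-adjoint on $C_c^\infty$, has spectral gap at least $\kappa$, and satisfies
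$$\|\mathcal A\varphi\|^2=\mathbb E\|\nabla^2\varphi\|_F^2+\mathbb E\,\nabla\varphi^\top\nabla^2U\,\nabla\varphi. \tag{5}$$
For $f\in C_c^\infty$, define
$$u=\Pi f-\mathbb Ef,\qquad\varphi=(\kappa+\mathcal A)^{-1}u,\qquad Sf=v\cdot\nabla\varphi.$$
The spectral theorem gives
$$\langle u,\mathcal A\varphi\rangle\ge\tfrac12\|u\|^2,\qquad\|\mathcal A\varphi\|\le\|u\|,\qquad\|Sf\|\le\|u\|/(2\gamma).$$
Direct substitution gives
$$\mathcal L^*(v\cdot\nabla\varphi)=\mathcal A\varphi-(v^\top\nabla^2\varphi\,v-\Delta\varphi)-\gamma\,v\cdot\nabla\varphi+\sum_ea_e(n_e\cdot\nabla\varphi)\big(2(\omega_e^-)^2-1\big), \tag{6}$$
where the last term is averaged over $\zeta$. Paired with $f$, this identity extends from $\varphi\in C_c^\infty$ to the domain of $\mathcal A$, by (5).

The second and third terms of (6) have zero mean in $v$. Their inner product with $f$ is thus at most $(\sqrt2+\frac12)\|f^\perp\|\|u\|$ in absolute value.

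*Step 3: the bounce term.* We have $2(\omega^-)^2-1=(\omega^2-1)-\omega|\omega|$, and
$$\mathbb E_\zeta[\omega^2-1]=\alpha^2(\xi^2-1)=\tfrac\alpha\beta\,\mathbb E_\zeta[\omega\tilde\omega].$$
So we may replace $2(\omega^-)^2-1$ by $k=\omega(\frac\alpha\beta\tilde\omega-|\omega|)$, which changes sign under a bounce. Also,
$$\mathbb E|\omega|\big(\tfrac\alpha\beta\tilde\omega-|\omega|\big)^2\le\mathbb E|\omega|+\mathbb E|\omega|^3<4.$$
Hence, for fixed $q$,
$$|\mathbb Efk|=\tfrac12|\mathbb E(f-f')k|\le\big(\mathbb E|\omega|(f-f')^2\big)^{1/2}.$$
By Cauchy–Schwarz, (3) and (5), the last term of (6) contributes at most
$$\sqrt{\mathcal D}\,\Big(\mathbb E\sum_ea_e(n_e\cdot\nabla\varphi)^2\Big)^{1/2}\le\sqrt{\nu\mathcal D}\,\|u\|.$$
Altogether,
$$\langle\mathcal Lf,Sf\rangle\ge\tfrac12\|u\|^2-2\|f^\perp\|\|u\|-\sqrt{\nu\mathcal D}\|u\|\ge\tfrac14\|u\|^2-8\|f^\perp\|^2-2\nu\mathcal D. \tag{7}$$

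*Step 4: decay.* Let $\psi=(\kappa+\mathcal A)^{-1}\Pi\mathcal Lf$. Then $S\mathcal Lf=v\cdot\nabla\psi=-\mathcal L^*\psi$, so
$$-\|f^\perp\|\|\nabla\psi\|\le\langle f,S\mathcal Lf\rangle=-\langle\mathcal Lf,\psi\rangle\le-\|\nabla\psi\|^2.$$
It follows that $\|\nabla\psi\|\le\|f^\perp\|$, and so $\langle f,S\mathcal Lf\rangle\ge-\|f^\perp\|^2$. With (4) and (7), this gives
$$\langle\mathcal Lf,f\rangle-\epsilon_0\langle\mathcal Lf,Sf\rangle-\epsilon_0\langle f,S\mathcal Lf\rangle\le-\tfrac{\epsilon_0}4\mathrm{Var}f.$$
By Step 1, this holds on the whole domain of $\mathcal L$. Its left side is the derivative of $\frac12\|f\|^2-\epsilon_0\langle f,Sf\rangle$ along the semigroup. That functional lies between $0.45\|f\|^2$ and $0.55\|f\|^2$. Gronwall's inequality finishes the proof. ∎

### A.4 Fast Simulation

Given a center $\bar z$, set $H_e=\nabla^2B_e(\bar z_e)$. By Lemmas A.1(b) and A.2(a), we may apply Lemma 2.3 to obtain $T$. Write $z=z^{\rm in}+Tq$, where $z^{\rm in}$ is the input, so that $T$ never has to be inverted. The choice of origin does not affect the dynamics of $z$.

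A small $\lambda$ allows extremely close approaches to the boundary. To prevent them, we steepen the potential in a region of negligible mass. Put $b_0=(2\nu+1)L$, and
$$F(b)=\lambda b+L\log(1+e^{b-b_0}),\qquad U=\langle c,z\rangle+\sum_eF(B_e(z_e)).$$
Note that $0\le F''\le F'\le\lambda+L$. With $g_e=T_e^\top\nabla B_e(z_e)$, define
$$n_e=\frac{g_e}{\sqrt{1+2|g_e|^2}},\qquad a_e=F'(B_e)\sqrt{1+2|g_e|^2}.$$
Then $\Phi=T^\top c$ is constant. Condition (3) holds on $K$, since (S2) gives
$$a_en_en_e^\top\preceq F'(B_e)\,g_eg_e^\top\preceq\nu\,\nabla_q^2F(B_e).$$

> **Algorithm 2: Move**
> 1. Compute $T$. Set $\kappa=\lambda/(CL^4)$ and $\Theta=5L/\epsilon_0=O(L^3/\sqrt\lambda)$.
> 2. Draw a standard Gaussian velocity.
> 3. Simulate the process of Section A.3 until time $\Theta$, as in Step 3 below, and return $z$.

**Proof of Theorem 2.4.** We discard runs in which Lemma 2.3 fails.

*Step 1: an ideal process.* For $j=0,1,2,3$, let
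$$A_j=\{z\in K:\ \|z_e-\bar z_e\|_{H_e}\le L^2+j\text{ and }B_e(z_e)\le b_0+L+j\text{ for all }e\}.$$
These are compact convex sets, each in the interior of the next. We view them in the coordinates $q$. Lemma A.1(c) and (T1) give $\nabla^2U\succeq\kappa I$ on $A_3$.

We extend $U$ beyond $A_2$, as in [24]. Choose finitely many closed balls containing $A_2$, with centers $o_i$ and radii $\varrho_i$, whose intersection $A'$ is arbitrarily close to $A_2$. Let $\Psi=\sum_ih(|q-o_i|^2-\varrho_i^2)$. Here $h$ is smooth and convex, zero on $(-\infty,0]$, positive elsewhere, and eventually linear.

Let $\chi_0$ be a smooth cutoff, supported inside $A_3$ and equal to $1$ near $A'$. Put $\tilde U=\chi_0U+M\Psi$. The Hessian of $\Psi$ is bounded, and is uniformly positive outside any neighborhood of $A'$. So for large $M$, the Hessian of $\tilde U$ is bounded and at least $\kappa I$. Also $\tilde U=U$ on $A_2$, and the integral of $e^{-\tilde U}$ outside $A_2$ can be made arbitrarily small.

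Let $\tilde\pi\propto e^{-\tilde U}$. The added factor $\prod_e(1+e^{B_e-b_0})^{-L}$ is at most $1$. It is at least $1-mLe^{-L}$ on the event of Lemma A.2(a). It is at most $e^{-L^2}$ if some $B_e$ exceeds $b_0+L$. Together with Lemma A.2(b), this gives
$$d_{TV}(\pi,\tilde\pi)\le e^{-L/2},\qquad\tilde\pi\le2\pi\text{ on }A_2,\qquad\tilde\pi(A_0^c)\le e^{-\Omega(L^2)}.$$

Multiply every $a_e$ by a cutoff in $[0,1]$ that equals $1$ on $A_1$ and is supported inside $A_2$. Cut off $n_e$ outside $A_2$. With the potential $\tilde U$, this defines an *ideal process* satisfying the hypotheses of Theorem A.3. It agrees with our process inside $A_1$.

After discarding mass $O(e^{-L/2})$, the input measure is at most $3\tilde\pi$. By Theorem A.3, the ideal output is then within $O(e^{-L/2})$ of $|\rho|\pi$. Moreover, probabilities and expectations over ideal paths are at most three times their stationary values. For the remaining estimates we may therefore assume stationarity.

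*Step 2: the process stays in a good region.* Let
$$\mathcal G_j=\{z\in A_j,\ |v|_\infty\le L+j\}.$$
The complement of $\mathcal G_0$ has stationary mass $e^{-\Omega(L^2)}$. By Lemma A.1 and (T3), the quantities $\|T\|$, $|T^\top c|$, $|\nabla B_e|$ and $a_e$ are $e^{O(L)}$ on $A_2$. So for some $\Delta=e^{-O(L)}$, a drift of duration at most $\Delta$ that starts in $\mathcal G_0$ stays in $\mathcal G_1$.

By reflection symmetry, the expected number of jumps landing outside $\mathcal G_0$ is
$$\Theta\,\mathbb E\Big[\Big(\gamma+\sum_ea_e\omega_e^-\Big)\mathbf 1_{\mathcal G_0^c}\Big]\le e^{O(L)-\Omega(L^2)}.$$
The same bound holds for the expected number of multiples of $\Delta$ at which the state is outside $\mathcal G_0$. If neither occurs, the whole path stays in $\mathcal G_1$. We discard the other paths.

*Step 3: simulation and cost.* Between jumps, each coordinate of $q$ follows an explicit parabola, which we evaluate only when needed. Let $k=\widetilde O(1)$ be the bound in (T2). Evaluating a block or performing a bounce takes time $O(k)$. A refresh takes time $O(N)$.

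Each edge divides time into its own *windows*. At the start of a window, it computes
$$r_e=\big(\mathrm{tr}\,H_e^{-1}\nabla^2B_e(z_e)\big)^{1/2},$$
so that $\|h\|_{z_e}\le r_e\|h\|_{H_e}$ for all $h$. The window has length $1/(4L\sigma_er_e)$, which is infinite if $\sigma_e=0$.

In $\mathcal G_1$, block $e$ moves at speed at most $2L\sigma_e$ in the $H_e$-norm, whatever the other edges do. During a window it therefore moves at most $1/2$ in the initial local norm. By (S1), (S2) and $F''\le F'$, both $r_e$ and $F'(B_e)$ change by only constant factors. Since $|g_e|\le\sqrt\nu\,\sigma_er_e$, the number
$$\bar a_e=CF'(B_e)(1+\sigma_er_e),$$
computed at the start of the window, bounds $a_e$ throughout it.

During the window, propose bounces from a Poisson process with intensity $\bar a_e(2L\sqrt k+|\zeta|)\,dt\,\mathcal N(d\zeta)$. Accept a proposal with probability
$$\frac{a_e\omega_e^+}{\bar a_e(2L\sqrt k+|\zeta|)}.$$
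This ratio is at most $1$ in $\mathcal G_1$, so the simulation is exact there. We store proposals and window endpoints in a priority queue. No jump requires another edge to be rescheduled.

The expected cost on the retained runs is thus
$$\widetilde O\Big(m+\Theta\gamma N+\Theta\sum_e\mathbb E_\pi\big[(F'(B_e)+\sigma_er_e)\mathbf 1_{A_1}\big]\Big).$$
Lemma A.2(a) gives $\sum_e\mathbb E_\pi F'(B_e)\le\lambda m+1\le N+1$.

By (S4), $r_e$ is at most $C$ divided by the $H_e$-distance from $z_e$ to $\partial D_e$. So Lemma A.2(c) gives $\Pr_\pi[r_e>a]\le C/a$. Since $r_e\le e^{O(L)}$ on $A_1$, we get $\mathbb E_\pi[r_e\mathbf 1_{A_1}]=O(L)$.

By (T3), the cost is $\widetilde O(m+\Theta\sqrt{mN})$. As $\lambda\le N/m$, this is $\widetilde O(\sqrt{mN/\lambda})$. ∎

## B Sparse Bases for Potentials and Flows

We prove Lemma 2.3. Completing the square gives
$$\|(s,t)\|_{H_e}^2=s^2/\ell_e^2+|M_e(t-sk_e)|^2$$
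for a length $\ell_e>0$, a vector $k_e$ and an invertible matrix $M_e$. Take the entries of $M_e(t_e-s_ek_e)$ as coordinates. They add at most $N$ to $\sum_e\sigma_e$. It remains to treat scalar blocks with the norms $|s_e|/\ell_e$.

It is enough to prove (T1) up to a factor $\widetilde O(1)$, since we can rescale $T$. It is also enough to prove (T3) in expectation, since we can keep the best of $O(L)$ trials.

We use low-stretch trees [25]. In any connected multigraph with positive lengths, one can find in near-linear time a spanning tree of polylogarithmic average stretch. The *stretch* of an edge is the tree distance between its endpoints divided by its length. The average may be weighted: replace an edge carrying a fraction $a$ of the weight by $1+\lfloor aM\rfloor$ copies, where $M$ is the number of edges.

### B.1 Potentials

Here the graph has $n\le N+1$ vertices. The *energy* of $x$ in a graph with lengths $\ell$ is $\sum_{e=(u,v)}(x_u-x_v)^2/\ell_e^2$.

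*Step 1: shorten a sample of the edges.* Let $\tau_e\le1$ be the leverage score of $e$ for the conductances $\ell_e^{-2}$. These scores sum to $n-1$. By [26], in time $\widetilde O(m)$ and with probability $1-e^{-2L}$, we can compute $\tilde\tau_e\in[\tau_e,2\tau_e]$ for all $e$.

Let $I=\max(0,\lceil\log_2(m/n)\rceil)$. For $0\le i\le I$, let $E_i=\{e:\tilde\tau_e\le2^{1-i}\}$. This set omits at most $2^in$ edges. Form $S_i$ by keeping each $e\in E_i$ with probability $2^{-i}$ and giving it length $2^{-i/2}\ell_e$. In particular, $S_0$ is the original graph.

Relative to the original Laplacian, each sampled term has norm at most $2$, and the expected sum is at most the identity. Let $S$ be the disjoint union of the edge sets $S_i$. By the matrix Chernoff bound, with probability $1-e^{-2L}$, the energy of every $x$ in $S$ is at most $\widetilde O(1)$ times its original energy.

*Step 2: find short paths.* Group the edges into $O(L)$ classes according to $\lfloor\log_2\ell_e\rfloor$. Call $e$ *covered at level $i$* if its endpoints are joined in $S_i$ by at most $2\log_2n$ edges of its own class.

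We bound the uncovered edges by the sampling argument of [27]. Scan the edges of one class of $E_i$, maintaining an initially empty subgraph. If the endpoints of the next edge are more than $2\log_2n$ hops apart in this subgraph, *test* the edge: reveal whether it was sampled, and add it if so.

The subgraph has girth greater than $2\log_2n$, so it has $O(n)$ edges. Each test succeeds with probability $2^{-i}$, so the expected number of tests is $O(2^in)$. Untested edges are covered. Counting all classes and the edges outside $E_i$, we expect $O(2^inL)$ uncovered edges at level $i$.

For each class and level, build a Thorup–Zwick oracle on the unweighted sampled graph [28]. It takes near-linear time to build, and reports paths within a factor $O(\log n)$ of shortest. For each edge $e$, let $i(e)$ be the highest level that reports a path $P_e$ of at most $C\log^2n$ hops between its endpoints.

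If $i(e)=i<I$, then $e$ is uncovered at level $i+1$. Also $m\le2^In$. Therefore
$$\mathbb E\sum_e\frac{\mathrm{length}(P_e)}{\ell_e}\le\widetilde O(1)\sum_{i=0}^I2^in\cdot2^{-i/2}=\widetilde O(\sqrt{mn}).$$

*Step 3: choose a tree.* Give each $f\in S$ the weight $\mathrm{length}(f)\sum_{e:f\in P_e}1/\ell_e$. Take a spanning tree $\mathcal T$ of $S$ with low weighted average stretch. The triangle inequality gives
$$\mathbb E\sum_{e=(u,v)}\frac{\mathrm{dist}_{\mathcal T}(u,v)}{\ell_e}=\widetilde O(\sqrt{mn}).$$
Use as coordinates the differences of $x$ across the tree edges, divided by their lengths. The squared norm of these coordinates is the energy in $\mathcal T$, so Step 1 gives (T1). The row expressing $s_e$ has Euclidean norm at most $\mathrm{dist}_{\mathcal T}(u,v)$.

*Step 4: make the rows sparse.* Split the edges of $\mathcal T$ into heavy paths, so that every path from the root consists of $O(\log n)$ prefixes of heavy paths.

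On a heavy path with lengths $l=(l_1,\ldots,l_k)$, pass to the following orthonormal Haar basis. It contains $l/|l|$. For each interval in a balanced binary subdivision of the path, it contains a unit vector that is a multiple of $l$ on each half, zero elsewhere, and orthogonal to $l$.

A prefix vector $(l_1,\dots,l_j,0,\dots,0)$ is orthogonal to all but $O(\log n)$ of these basis vectors. Each row now has $O(\log^2n)$ nonzero entries, which is (T2). The change of basis is orthogonal, so it preserves (T1) and the Euclidean norms of the rows. Hence $\sigma_e=O(\log n)\,\mathrm{dist}_{\mathcal T}(u,v)/\ell_e$, which gives (T3). ∎

### B.2 Flows

We use the static spanner embedding of [2, Section 5]. There is a number $\Gamma=m^{o(1)}$, which we take to be at least $3$, with the following property. Let a simple unweighted graph have at most $m$ edges and maximum degree $\Delta$. In expected time $m^{1+o(1)}\Delta$, one can find a subgraph with at most $\Gamma$ times as many edges as vertices, and route every edge along a path of at most $\Gamma$ edges in that subgraph. Each vertex lies on at most $\Gamma\Delta$ of these paths. For multigraphs, routing parallel edges together gives the same statement with congestion $\Gamma\Delta^2$. Loops receive empty paths.

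Give each edge $e$ the length $1/\ell_e$, and take a low-stretch tree. For a non-tree edge $e$, let $F_e$ be the unit circulation on its fundamental cycle, and let $\Lambda_e$ be the length of that cycle. Initially every non-tree edge is *active*, with load $u_e=\ell_e$. The stretch bound says that $\sum_eu_e\Lambda_e=\widetilde O(m)$. Put
$$k_0=2\exp\sqrt{\log m\log\Gamma},\qquad k=CL\Gamma k_0.$$
While there are $a>k$ active edges, perform the following round.

1. Split the tree into $O(a/k)$ edge-disjoint subtrees. Assign each endpoint of an active edge to a subtree containing it, with $O(k)$ endpoints per subtree. To do this, attach the endpoints as marked leaves, make the tree binary, and cut off pieces from the bottom up.
2. View the active edges as a multigraph on the subtrees. Apply the embedding separately to each of the $O(L)$ classes of $\lfloor\log_2\Lambda_e\rfloor$. The edges of the chosen subgraphs stay active.
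3. *Retire* every other active edge $e$. If $P_e$ is its path, put $C_e=F_e-\sum_{f\in P_e}\pm F_f$, with signs given by the direction of traversal. Make $u_eC_e$ a column of $T$, and add $u_e$ to the load of each $f\in P_e$.

At the end, retire the at most $k$ remaining edges with $C_e=F_e$. The change from the $F_e$ to the $C_e$ is triangular, so the columns form a basis of the circulations. Each round divides $a$ by at least $k_0$. The number $j$ of rounds therefore satisfies $\Gamma^{O(j)}=m^{o(1)}$.

*(T1).* Write a circulation as $\sum_eb_eF_e$, where initially $b_e=s_e$. Retiring $e$ fixes its coordinate $q_e=b_e/u_e$, and adds $\pm b_e$ to $b_f$ for each $f\in P_e$. Each new ratio $b_f/u_f$ is a signed weighted average of old ratios. Its square is thus at most the sum of their squares. An old ratio is used at most $\Gamma+1$ times in a round. Hence $|q|^2\le(\Gamma+1)^j\sum_es_e^2/\ell_e^2$.

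*(T2).* Join $e$ and the reverse of $P_e$ into a closed walk, using paths inside the subtrees that they visit. This walk has the same non-tree values as $C_e$, so it equals $C_e$. In one round, each subtree is visited by $O(L\Gamma k^2)$ such walks. Every edge therefore appears in $\widetilde O(1)$ columns.

*(T3).* The edges of $P_e$ are in the class of $e$, so $C_e$ has length at most $(1+2\Gamma)\Lambda_e$. For the same reason, the sum of $u_e\Lambda_e$ over active edges grows by a factor of at most $1+2\Gamma$ in each round. Thus
$$\sum_e\sigma_e=\sum_{\text{retired }e}u_e\,\mathrm{length}(C_e)\le(j+1)(1+2\Gamma)^{j+1}\,\widetilde O(m)=\widetilde O(m).$$
Since $N\ge m$ in a flow instance, this completes the proof of Lemma 2.3. ∎
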